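\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf The Worst-Case Energy Price of a Tight Actuator\\
in Prescribed-Performance Control of Integrators and Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the extra control energy needed when a
prescribed-performance task is carried out with an actuator close to the
smallest feasible one. The plant is scalar and linear with a known
continuous drift, and its error must stay in a funnel and come to rest by
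a deadline. The price is the least energy under the actuator limit
divided by the least energy without it, in the worst case over drifts.
For the double integrator, with a limit of $1+\eps$ times the least
feasible peak, the price is of exact order
$(\ln(1/\eps)/\ln\ln(1/\eps))^2$ as $\eps\to0$, uniformly in the funnel,
the deadline and the initial state. A hybrid-gain sliding-mode law with a
planned feedforward term attains this order under bounded matched
disturbances, and no controller improves it. For $n\ge3$ integrators the
price is at least of order $\eps^{-\theta_n}$, where $\theta_n>0$ and
$\theta_n\to1$. For an oscillator with damping ratio $\zeta\le1/\sqrt2$
and a limit of $\alpha$ times the least peak, with $\alpha$ above an
absolute constant, the price is of exact order $1+N/\alpha^2$. Here
$N\ge1$ is the smaller of the deadline and the decay time, measured in
radians of oscillation.
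\end{abstract}

\section{Introduction}
Prescribed-performance control \cite{BR} and funnel control \cite{IRS}
keep a tracking error inside a time-varying envelope. The effort this
takes is commonly reported through two numbers, the peak $\max|u|$ and
the energy $\int u^2dt$. The first sizes the actuator and the second
measures its losses. Each can be minimised separately, but an input that
is good for one may be poor for the other.

Shivam, Kumari and Fontes \cite{SKF} combine an error-function
transformation with a hybrid sliding-mode gain. For second-order plants
they prove funnel invariance and exponential convergence, with a
sufficient actuator size that grows like $e^{M^2}$ in the size $M$ of the
transformed initial state. They then compare the energy of several
controllers at equal peak, on an integrator and on a lightly damped
oscillator. Such a comparison ranks particular designs. It leaves open
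how close any design can come to the least peak and the least energy at
the same time.

Work on funnels under input limits gives sufficient feasibility
conditions \cite{HIR,MJ}, widens the funnel during saturation
\cite{Berger}, or compares a feedback threshold with the least feasible
peak in a braking problem \cite{DGB}. These results concern the peak. The
closest results on both quantities come from approximation theory. In
first order, the taut string through a tube minimises every convex
integral functional of the derivative \cite{LS}. For interpolation
constraints in any order, the minimum-energy interpolant has a peak
within a constant factor of the least one. The factor is $3$ in second
order \cite{Ciesielski}, and it is finite and at least $2n-1$ in order
$n$ \cite{Shadrin}. Thus a sufficiently generous actuator costs no energy
in those problems. We know of no earlier bound on the cost of a tight
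one. This paper makes the following contributions.
\begin{enumerate}
\item For the double integrator with known drift, the worst-case energy
price of a small relative actuator margin $\eps$ is of exact order
$(\ln(1/\eps)/\ln\ln(1/\eps))^2$.
\item A hybrid-gain law with feedforward attains this order under matched
disturbances, with convergence by a prescribed deadline.
\item For every longer integrator chain the price is at least a power of
$1/\eps$, with an exponent that tends to one with the order.
\item For the oscillator model of \cite{SKF} with a known drift and
$\zeta\le1/\sqrt2$, the price is determined up to constants for all
margins above an absolute constant. No fixed margin keeps it bounded as
the damping vanishes and the deadline grows.
\end{enumerate}

Section~\ref{sec:problem} defines the price.
Section~\ref{sec:chain} treats integrator dynamics,
Section~\ref{sec:osc} treats the oscillator, and
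Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation}\label{sec:problem}
Write $\partial=d/dt$ and consider the scalar plant
\begin{equation}\label{eq:plant}
 Lx=f(t)+u+d(t),
\end{equation}
where $x$ is the tracking error and $L$ is a monic differential operator
of order $n$ with constant coefficients. The drift $f$ may represent a
known load or a reference trajectory. For $n\le2$ this is a subclass of
the plants in \cite{SKF}. The envelope is
\[
 \rho(t)=(\rho_0-\rho_\infty)e^{-\lambda t}+\rho_\infty,
 \quad \rho_0>\rho_\infty>0,\quad\lambda>0,
\]
and $T>0$ is a deadline.

\begin{assumption}
The drift $f$ is continuous and known in advance on $[0,T]$. The
disturbance is measurable, with $|d|\le D$ for a known $D$.
\end{assumption}

\begin{assumption}
The state $(x,\dots,x^{(n-1)})$ is measured. Its initial value is
arbitrary subject to $|x(0)|<\rho_0$.
\end{assumption}

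Both assumptions hold throughout. Norms and inner products are taken over
$[0,T]$ unless another interval is named. Let $x_u$ be the solution of
\eqref{eq:plant} with $d=0$. Let $\cU$ be the set of $u\in L^2$ for which
$|x_u|\le\rho$ on $[0,T]$ and the state at time $T$ is zero. This set is
closed and convex. It contains a continuous input whose trajectory
satisfies $|x|<\rho$, since any smooth curve is a trajectory. Mixing with
that input turns any member of $\cU$ into a strictly feasible one at an
arbitrarily small cost, so we work with the closed funnel.

Define
\begin{gather*}
 U_*=\min_{u\in\cU}\|u\|_\infty,\qquad E_*=\min_{u\in\cU}\|u\|_2^2,\\
 E(a)=\min\{\|u\|_2^2:u\in\cU,\ \|u\|_\infty\le a\},\quad a\ge U_*.
\end{gather*}
The minima exist by weak compactness. Let $u_\infty$ attain $U_*$ and let
$u_*$ attain $E_*$. For $\alpha\ge1$, the \emph{energy price} is
\begin{equation}\label{eq:price}
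 \beta(\alpha)=\sup_f\ \frac{E(\alpha U_*)}{E_*},
\end{equation}
where $f$ ranges over continuous drifts with $E_*>0$, while $L$, $\rho$,
$T$ and the initial state are fixed. The function $\beta$ is
nonincreasing and at least one. Every controller that meets the
specification produces a member of $\cU$ when $d=0$. Lower bounds on
$\beta$ therefore apply to all controllers.

\emph{Control problem:} Determine the order of $\beta$, and realise it by
feedback when $d\ne0$.

Below, $c$ and $C$ denote positive absolute constants that may change
from line to line. The map $\sat_a$ clips to $[-a,a]$, and
$\sat=\sat_1$.

\section{Energy Price for Integrator Dynamics}\label{sec:chain}
This section first gives two tools valid for general $L$. It then treats
$L=\partial^n$ for $n=1$, $n=2$ and $n\ge3$.

\subsection{Optimality conditions and hard drifts}
Let $g$ be the impulse response of $L$. Put $k_t(\tau)=g(t-\tau)$ for
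$\tau<t$ and $k_t(\tau)=0$ otherwise. Then
\[
 x_u(t)-x_v(t)=\ip{k_t}{u-v},
\]
and $L^*k_t$ is the unit mass at $t$, where $L^*$ is the formal adjoint.
The terminal states for $u$ and $v$ agree exactly when
$u-v\perp\ker L^*$. For a finite set $F=\{t_i\}\subset(0,T)$, let
\[
 \cS(F)=\ker L^*+\operatorname{span}\{k_{t_i}\}.
\]
For $L=\partial^n$ these are the splines of degree $n-1$ with simple
knots in $F$. We have $u-v\perp\cS(F)$ exactly when $u-v=Lw$, where $w$
vanishes on $F$ and has zero state at both ends.

Let $\cU_F\supset\cU$ be defined by imposing the funnel only on $F$. For
$U_*<a\le\infty$, let $u_{F,a}$ have the least energy among the members of
$\cU_F$ with peak at most $a$, and call this energy $E_F(a)$. As $F$
increases to a dense set, these closed convex constraint sets decrease to
the one defining $E(a)$. Hence $u_{F,a}$ converges in $L^2$ to the
minimiser for $E(a)$. The following multiplier rule is standard; see
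\cite{Dontchev} for related problems.

\begin{lemma}\label{lem:kkt}
There is $s=p-\sum_i\mu_ik_{t_i}$, with $p\in\ker L^*$, such that
$u_{F,a}=\sat_a(s)$. For every $u\in\cU_F$, the difference
$w=x_{u_{F,a}}-x_u$ satisfies
\begin{equation}\label{eq:sign}
 \mu_iw(t_i)\ge0\quad\text{for all }i.
\end{equation}
The function $E_F$ is convex and nonincreasing, and for almost every $a$,
\begin{equation}\label{eq:sens}
 |E_F'(a)|\ge2\int(|s|-a)_+\,dt.
\end{equation}
\end{lemma}
\begin{proof}
The finitely many constraint functionals are linearly independent, and
$u_\infty$ is feasible with peak below $a$. The problem thus stays
feasible under all small shifts of these constraints, so Lagrange
multipliers exist. That is, $\bar u=u_{F,a}$ minimises
$\int(u^2-2su)$ subject only to $|u|\le a$, and $\mu_i\ne0$ implies
$x_{\bar u}(t_i)=\sgn(\mu_i)\rho(t_i)$. This gives $\bar u=\sat_a(s)$ and
\eqref{eq:sign}, and hence $\ip s{u-\bar u}\ge0$ on $\cU_F$. If
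$u\in\cU_F$ has peak at most $a'<a$, then
\begin{align*}
 \|u\|_2^2-\|\bar u\|_2^2&\ge2\ip{\bar u}{u-\bar u}
 \ge2\ip{s-\bar u}{\bar u-u}\\
 &\ge2(a-a')\int(|s|-a)_+\,dt.
\end{align*}
This proves \eqref{eq:sens}. Convexity of $E_F$ follows by mixing inputs.
\end{proof}

All lower bounds come from the next lemma. It builds a drift from a
spline and two inputs, one of small peak and one of small energy.

\begin{lemma}\label{lem:hard}
Let $n\ge2$, $s\in\cS(F)$, $u\in L^\infty$ and $v\in L^2$ satisfy
$u-v\perp\cS(F)$ and $\ip su>0$.

(a) If $b>\|u\|_\infty$, then
$\beta(\alpha)\ge\inf_y\|y\|_2^2/\|v\|_2^2$, where $y$ ranges over
\begin{equation}\label{eq:y}
 \|y\|_\infty\le\alpha b,\qquad\ip sy\ge\ip su.
\end{equation}

(b) Let $0<\eps<1$, $\|u\|_\infty<1+\eps$ and
$\ip su\ge(1-\eps)\|s\|_1$. If a set $A$ of measure $|A|$ satisfies
$|A|\inf_A|s|\ge16\eps\|s\|_1$, then
\[
 \beta(1+\eps)\ge|A|/(8\|v\|_2^2).
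\]
\end{lemma}
\begin{proof}
(a) Replace $v$ by its orthogonal projection onto $\cS(F)$. This makes
$v$ continuous and does not increase its norm. Write
$s=p-\sum\mu_ik_{t_i}$ and choose $\varsigma_i=\pm1$ with
$\varsigma_i\mu_i\ge0$. By linear independence, a small bounded
perturbation $\hat u$ of $u$ satisfies $\|\hat u\|_\infty<b$,
$\hat u-v\perp\ker L^*$ and $\varsigma_iw(t_i)<0$, where
$w(t)=\ip{k_t}{\hat u-v}$.

Choose a smooth $x^\circ$ with the given initial state and zero terminal
state, such that $x^\circ(t_i)=\varsigma_i\rho(t_i)$ and $|x^\circ|<\rho$
off $F$. For $\kappa>0$ set $f=Lx^\circ-\kappa v$. Then
$x_{\kappa v}=x^\circ$, so $E_*\le\kappa^2\|v\|_2^2$. The trajectory
$x_{\kappa\hat u}=x^\circ+\kappa w$ is displaced inwards near each contact
point, so it lies in the funnel for small $\kappa$. Hence
$U_*\le\kappa b$. Finally, whenever $\kappa y\in\cU$,
\[
 \kappa\ip s{y-v}
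 =\sum_i|\mu_i|\big(\rho(t_i)-\varsigma_ix_{\kappa y}(t_i)\big)\ge0.
\]
Since $\ip sv=\ip su>0$, we have $E_*>0$, and the minimiser $\kappa y$
for $E(\alpha U_*)$ satisfies \eqref{eq:y}.

(b) Take $b=\alpha=1+\eps$. Then \eqref{eq:y} gives $|y|\le1+3\eps$ and
\[
 \int|s|\,(1+3\eps-y\sgn s)\,dt\le4\eps\|s\|_1.
\]
The integrand is nonnegative, and it is at least $|s|/2$ where
$|y|\le1/2$. So $|y|>1/2$ on at least half of $A$.
\end{proof}

For $L=\partial^n$, these bounds are invariant under affine changes of
time. The data $s,u,v$ may then be given on any interval.

\subsection{First-order system}
The first-order case is the classical taut-string property \cite{LS}. It
is included for comparison.

\begin{prop}\label{prop:first}
For $L=\partial$, $\beta(\alpha)=1$ for all $\alpha\ge1$.
\end{prop}
\begin{proof}
The input $u_{F,\infty}=s$ is piecewise constant, with jump $\mu_i$ at
$t_i$. Take a maximal interval on which $s$ equals its maximum. By
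\eqref{eq:sign} with $u=u_\infty$, we have $w\ge0$ at its left end and
$w\le0$ at its right end. As $\dot w=s-u_\infty$, this gives
$\max s\le U_*$. Symmetry and passage to the limit give
$\|u_*\|_\infty\le U_*$.
\end{proof}

\subsection{Second-order system}
For $0<\gamma\le1/2$, define
\[
 \phi(y)=\sgn(y)\min\{|y|,|y|^\gamma\},\qquad\delta=1-\gamma^\gamma.
\]
Then $\delta\ge\frac12\gamma\ln(1/\gamma)$. For $y\ge0$ and $0<\eta\le1$,
the weighted arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
 \frac{\phi(\eta y)}{1+\eta}\le\frac{\eta^\gamma}{1+\eta}\phi(y)
 \le(1-\delta)\phi(y).
\end{equation}
The upper bound will follow the quantity $\dot w\,\phi(s)$, where $w$ is
the difference between the optimal trajectories with and without the
actuator limit. The next lemma bounds its increase between consecutive
zeros of $w$.

\begin{lemma}\label{lem:exc}
On $I=[\tau_0,\tau_1]$, let $y$ be continuous and convex, and let
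$\psi\in L^2(I)$. Suppose that $w\ge0$ vanishes at both ends and satisfies
$-\ddot w=\sat(y)+\psi$. Put $v_0=\dot w(\tau_0)$,
$v_1=-\dot w(\tau_1)$, $y_j=y(\tau_j)$ and
$Q=v_0\phi(y_0)+v_1\phi(y_1)$. Then, with norms over $I$,
\begin{equation}\label{eq:exc}
 Q\ge c\,\delta\|\sat y\|_2^2-C\|\psi\|_2^2-C\|\psi\|_2\|\phi(y)\|_2.
\end{equation}
\end{lemma}
\begin{proof}
All terms scale linearly with the length of $I$, so take $I=[0,1]$. Write
$z=\sat y$, $m=\|\psi\|_2$, $Z=\max(-y)_+$ and
$R=v_0\phi(y_0)_++v_1\phi(y_1)_+$. Let $t_*$ minimise $y$. We have
$v_0,v_1\ge0$ and
\begin{equation}\label{eq:mom}
 v_0+v_1=\int_0^1(z+\psi)\,dt,\quad v_1=\int_0^1t(z+\psi)\,dt.
\end{equation}

\emph{Step 1: the negative part.} Suppose $Z>0$, and consider the longer
of the two intervals from $t_*$ to an endpoint. Either $y\le-Z/2$ on its
first quarter, or convexity forces $y\ge Z/2$ on its last quarter. So
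$|y|\ge Z/2$ on a set of measure at least $1/8$. Hence
\begin{equation}\label{eq:Z}
 \phi(Z)\le6\|\phi(y)\|_2,\qquad\sat Z\le16\|z\|_1.
\end{equation}

\emph{Step 2: the energy.} Let $p=\sup\{t\le t_*:y(t)>0\}$, with $p=0$ if
this set is empty. On $[0,p)$, $z$ is positive and nonincreasing. For
$0<t\le p$, Chebyshev's integral inequality gives
$\int_0^t(t-\tau)z\,d\tau\ge\frac t2\int_0^tz\,d\tau$. Since
\[
 0\le w(t)=v_0t-\int_0^t(t-\tau)(z+\psi)\,d\tau,
\]
we obtain
\begin{equation}\label{eq:cheb}
 \int_0^tz\,d\tau\le2v_0+2\int_0^t|\psi|\,d\tau.
\end{equation}
Therefore $z(t)\le\min\{z(0),2v_0/t\}+\frac2t\int_0^t|\psi|$. Hardy's
inequality yields
\[
 \int_0^pz^2dt\le8v_0z(0)_++32m^2.
\]
The same argument applies from the right end, so
$\|z_+\|_2^2\le8R+64m^2$. By \eqref{eq:mom},
$\|z\|_1\le2\|z_+\|_2+m$. The negative part of $z$ is at most $\sat Z$ in
size, so \eqref{eq:Z} gives
\begin{equation}\label{eq:R}
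 \|z\|_2^2\le C(R+m^2).
\end{equation}

\emph{Step 3: the boundary terms.} We claim that
\begin{equation}\label{eq:Q}
 Q\ge\delta R-2m\phi(Z).
\end{equation}
By reflection, assume $y_0\ge y_1$. If $y_1\ge0$, then $Q=R$. If
$y_0\le0$, then $R=0$ and $z\le0$, so $v_0+v_1\le m$ and \eqref{eq:Q}
holds.

In the remaining case $y_0>0$ and $y_1=-\eta y_0$ with $\eta>0$, so that
$Q=R-v_1\phi(\eta y_0)$ and $\eta y_0\le Z$. If $\eta\ge1$, convexity
gives $y(t)\le y_0(1-2t)$. Then $\int tz\,dt\le0$ and $v_1\le m$, which
suffices. If $\eta<1$, convexity gives $p\le1/(1+\eta)$ and $z\le0$ on
$[p,1]$. By Chebyshev's inequality and \eqref{eq:cheb},
\[
 v_1\le\frac p2\int_0^pz\,dt+m\le\frac{v_0}{1+\eta}+2m.
\]
Now \eqref{eq:amgm} proves \eqref{eq:Q}. Combining \eqref{eq:Z},
\eqref{eq:R} and \eqref{eq:Q} gives \eqref{eq:exc}.
\end{proof}

\begin{theorem}\label{th:second}
Let $L=\partial^2$ and $\ell(\eps)=\ln(1/\eps)/\ln\ln(1/\eps)$. For every
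envelope, deadline and initial state, and every $0<\eps\le1/20$,
\begin{equation}\label{eq:main}
 c\,\ell(\eps)^2\le\beta(1+\eps)\le C\,\ell(\eps)^2.
\end{equation}
In particular, $\beta(1)=\infty$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Take $\gamma=1/\ln(1/\eps)$, so that
$\delta\ge1/(2\ell(\eps))$. Fix $F$ and $U_*<a\le(1+\eps)U_*$. Take $s$
and $w$ from Lemma~\ref{lem:kkt} with $u=u_*$, and for the moment divide
$s$, $w$ and $u_*$ by $a$. Then
\[
 \ddot w=\sat(s)-u_*.
\]
By \eqref{eq:sign}, $s$ is concave on each component of $\{w>0\}$ and
convex on each component of $\{w<0\}$. Apply Lemma~\ref{lem:exc} to
$(w,-s,u_*)$ on the former and to $(-w,s,-u_*)$ on the latter. In both
cases $Q$ is the increment of $H=\dot w\,\phi(s)$ over the component.

The function $H$ is absolutely continuous and vanishes at $0$ and $T$.
Almost everywhere on $\{w=0\}$ we have $\dot w=\ddot w=0$, hence
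$\dot H=0$ and $\sat s=u_*$. The increments $Q$ therefore sum to zero.
Summing \eqref{eq:exc} and using the Cauchy--Schwarz inequality gives
\[
 \delta\|\sat s\|_2^2\le C\|u_*\|_2^2+C\|u_*\|_2\|\phi(s)\|_2.
\]
Separating the cases $|s|\le1/\eps$ and $|s|>1/\eps$ shows that
\[
 \phi(s)^2\le e^2\big(\sat(s)^2+2\eps(|s|-1)_+\big).
\]
Undo the normalisation and use \eqref{eq:sens}. For almost every $a$,
\begin{equation}\label{eq:ode}
 \delta^2E_F(a)^2\le CE_*\big(E_*+E_F(a)+\eps U_*|E_F'(a)|\big).
\end{equation}

Put $a_1=(1+\eps)U_*$, and suppose $E_F(a_1)\ge K\delta^{-2}E_*$ for a
large absolute constant $K$. The same inequality then holds for all
$a\in(U_*,a_1]$, so the first two terms on the right of \eqref{eq:ode} can
be absorbed. This leaves
\[
 \frac d{da}\frac1{E_F(a)}\ge\frac{c\,\delta^2}{\eps U_*E_*}.
\]
Integration over $(U_*,a_1)$ gives $E_F(a_1)\le C\delta^{-2}E_*$. A bound
of this form thus holds in every case. Letting $F$ become dense proves
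the upper bound.

\emph{Lower bound.} For an integer $m\ge3$, set
\[
 h_i=\sin^2\frac{\pi i}{m+1},\qquad 0\le i\le m+1,
\]
and $t_i=h_0+\dots+h_i$. We work on $[0,t_m]$, whose length is $(m+1)/2$.
Let $s$ be the linear spline with $s(t_i)=(-1/m)^i$ for $0\le i\le m$, and
let $u=\sgn s$. Let $v=\sum b_iB_i$ be the orthogonal projection of $u$
onto the hat functions $B_0,\dots,B_m$.

On $[t_{i-1},t_i]$ we have $u=(-1)^{i-1}$, except on a final fraction
$1/(m+1)$ of the interval. Since
$|\sqrt{h_{i+1}}-\sqrt{h_i}|\le\pi/m$,
\begin{align*}
 |\ip{B_i}u|&\le\tfrac12|h_{i+1}-h_i|+\tfrac2m(h_i+h_{i+1})\\
 &\le\tfrac Cm\sqrt{h_i+h_{i+1}}.
\end{align*}
Also $\|v\|_2^2\ge\frac16\sum b_i^2(h_i+h_{i+1})$. Hence
\[
 \|v\|_2^2=\sum b_i\ip{B_i}u\le Cm^{-1/2}\|v\|_2,
\]
and $\|v\|_2^2\le C/m$.

Let $A$ be the union of the first halves of the knot intervals. Then
$|A|=t_m/2$, $|s|\ge m^{-m}$ on $A$, and $\|s\|_1\le t_m$. If
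$32\eps m^m\le1$, Lemma~\ref{lem:hard}(b) gives
$\beta(1+\eps)\ge cm^2$. The largest such $m$ is asymptotic to
$\ell(\eps)$ as $\eps\to0$. For the remaining $\eps$, the bound
$\beta\ge1$ suffices.
\end{proof}

We now restore the disturbance. Call a controller \emph{robust} if its
input satisfies $u+d\in\cU$ for every $|d|\le D$. Let $U_{\rm rob}$ and
$E_{\rm rob}$ be the infima, taken separately over all robust
controllers, of the worst-case peak and the worst-case energy on $[0,T]$.

Let $\bar u$ attain $E((1+\eps)U_*)$. With $\tilde x=x-x_{\bar u}$,
$z=\dot{\tilde x}+k\tilde x$ and $k>0$, consider
\begin{equation}\label{eq:law}
 u=\bar u(t)-k\dot{\tilde x}-G(|z|)\sgn(z).
\end{equation}
Here $G$ is the hybrid gain of \cite{SKF}, or any continuous gain, tuned
so that $G(0)=(1+\eps)D$ and $\inf G>D$. This is the standard device of
starting on the sliding surface \cite{US}. Solutions are taken in the
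Filippov sense.

\begin{prop}[Actuator and energy requirement]\label{prop:robust}
Let $L=\partial^2$, $D>0$ and $0<\eps\le1/20$. The law \eqref{eq:law} is
robust, and for every admissible disturbance
\[
 \|u\|_\infty\le(1+\eps)U_{\rm rob},\qquad
 \|u\|_2^2\le C\ell(\eps)^2E_{\rm rob}.
\]
No controller can guarantee the first bound and replace $\ell(\eps)^2$ by
a quantity of smaller order, uniformly in $f$ and $D$.
\end{prop}
\begin{proof}
The closed loop satisfies $\dot z=-G(|z|)\sgn z+d$ with $z(0)=0$. Hence
$z\equiv0$ and $\tilde x\equiv0$. Whatever value in $[-1,1]$ is assigned
to $\sgn0$,
\begin{equation}\label{eq:ubound}
 |u|\le|\bar u|+(1+\eps)D.
\end{equation}
By Theorem~\ref{th:second}, both bounds follow once we show
$E_{\rm rob}\ge\max\{E_*,D^2T\}$ and $U_{\rm rob}\ge U_*+D$.

Consider any robust controller, with worst-case peak $J$. The choice $d=0$
gives energy at least $E_*$. All members of $\cU$ have the same integral,
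so one of the choices $d=\pm D$ gives $|\int u|\ge DT$. This gives energy
at least $D^2T$, and $J\ge D$. Suppose $J-D<U_*$. Then $\cU$ is strictly
separated in $L^2$ from the weakly compact set $\{|y|\le J-D\}$. So some
$\psi$ satisfies $\ip\psi y>(J-D)\|\psi\|_1$ for all $y\in\cU$. The
disturbance $d=-D\sgn\psi$ contradicts this with $y=u+d$. Thus
$U_{\rm rob}\ge U_*+D$, and \eqref{eq:ubound} with $\eps\to0$ gives
equality.

For the last claim, let $\eps$ be small. Take a drift with
$E((1+3\eps)U_*)\ge c\ell(\eps)^2E_*$, and take $D$ so small that
$D\le\eps U_*$ and $D^2T\le E_*$. The law \eqref{eq:law} with
$\bar u=u_*$ shows $E_{\rm rob}\le CE_*$. A robust controller with peak at
most $(1+\eps)U_{\rm rob}\le(1+3\eps)U_*$ spends at least
$c\ell(\eps)^2E_*$ when $d=0$.
\end{proof}

\begin{remark}
Take $f=0$, $x(0)=0$ and $\dot x(0)=M$ large. The actuator requirement of
\cite[Prop.~2]{SKF} exceeds $\sqrt\pi Me^{M^2}/(2\rho_\infty)$. The curve
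$Mt(1-t/\tau)_+^2$ with $\tau=27\rho_\infty/(4M)$ is feasible, so
$U_{\rm rob}\le16M^2/(27\rho_\infty)+D$. The law \eqref{eq:law} also
reaches the origin at time $T$. In exchange it needs the drift in advance
and one convex program for each initial state, which the law in
\cite{SKF} does not.
\end{remark}

\subsection{Higher-order systems}
The logarithmic price does not survive a third integrator. The example
below uses geometric-mesh analogues of Schoenberg's exponential Euler
splines \cite{Schoenberg}.

\begin{theorem}\label{th:higher}
There are numbers $c_n,\theta_n>0$ for $n\ge3$, with $\theta_n\to1$ as
$n\to\infty$, such that the following holds. For $L=\partial^n$, every
envelope, deadline and initial state, and every $0<\eps<1$,
\[
 \beta(1+\eps)\ge c_n\eps^{-\theta_n}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: two self-similar splines.} Fix $\omega>0$ and put
$r=e^{\pi/\omega}$. Let $w$ be the $n$-fold integral from $0$ of
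$q(t)=\sgn\sin(\omega\ln t)$. For $\nu\ge0$ define
\[
 \Pi_\nu(k)=\prod_{j=1}^n(j+\nu+\mathrm ik\omega),\quad
 \Theta(\nu)=\sum_{j=1}^n\arctan\frac\omega{j+\nu}.
\]
Thus $\Theta(\nu)$ is an argument of $\Pi_\nu(1)$. Sums over $k$ run over
positive odd integers. Integrating the Fourier series of $q$ gives
\[
 w(t)=\frac4\pi t^n\sum_k\operatorname{Im}
 \frac{t^{\mathrm ik\omega}}{k\,\Pi_0(k)},\qquad w(rt)=-r^nw(t).
\]
For a zero $\tau>0$ of $w$, set
\[
 s_\nu(t)=t^{-1-\nu}\sum_k\operatorname{Re}
 \frac{(\tau/t)^{\mathrm ik\omega}}{\Pi_\nu(k)}.
\]
Its $n$th distributional derivative is
$(-1)^nt^{-1-\nu-n}\sum_k\cos(k\omega\ln(t/\tau))$, a sum of nonzero point
masses at the points $\tau r^j$, $j\in\mathbb Z$. So $s_\nu$ is a spline
of degree $n-1$ whose knots are zeros of $w$. Moreover,
\begin{equation}\label{eq:self}
 s_\nu(rt)=-r^{-1-\nu}s_\nu(t).
\end{equation}

\emph{Step 2: choosing $\nu>0$ with $s_\nu(1)=0$.} If $m$ is an integer
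with $3\le m\le n$ and $m+\nu\le\omega$, then
\[
 \sum_{k\ge3}\Big|\frac{\Pi_\nu(1)}{\Pi_\nu(k)}\Big|
 \le H_m:=\sum_{k\ge3}\Big(\frac2{1+k^2}\Big)^{m/2}.
\]
Here $H_3<1/7$ and $H_m\to0$. The first harmonic of $w$ dominates, so we
can choose its zero $\tau$ with $|\omega\ln\tau-\Theta(0)|\le H_m$. Then
\begin{equation}\label{eq:phase}
 \Big||\Pi_\nu(1)|\,s_\nu(1)-\cos\big(\Theta(0)-\Theta(\nu)\big)\Big|
 \le2H_m.
\end{equation}

For fixed $n\ge3$, take $m=3$ and $\bar\nu=\omega\tan(2\pi/(3n))$. Since
$\tan(2\pi/9)<1$, we have $3+\bar\nu\le\omega$ for large $\omega$. Also
$\Theta(0)-\Theta(\bar\nu)\to2\pi/3$ as $\omega\to\infty$. For large
$\omega$, \eqref{eq:phase} thus gives $s_0(1)>0>s_{\bar\nu}(1)$, and
continuity provides a root $\nu>0$.

For large $n$, take instead $\omega=\sqrt n$ and
$m=\lfloor\omega\rfloor-2$. Uniformly for $\nu\in[0,2]$,
\[
 \Theta(0)-\Theta(\nu)
 =\int_0^\nu\sum_{j=1}^n\frac{\omega\,d\xi}{(j+\xi)^2+\omega^2}
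 \longrightarrow\frac{\pi\nu}2.
\]
By \eqref{eq:phase}, the root can be chosen so that $\nu\to1$.

\emph{Step 3: the sign of $s_\nu$.} By \eqref{eq:self}, the piecewise
constant function $s_\nu^{(n-1)}$ is nonzero on every knot interval. By
Rolle's theorem, $s_\nu$ has at most $K+n$ zeros in any $K$ consecutive
knot intervals. Its zero set is invariant under $t\mapsto rt$ and contains
$1$, so it is exactly $\{r^j\}$. One of $s=\pm s_\nu$ therefore has
$\sgn s=q$. Since $\nu>0$, $s$ is integrable on $[1,\infty)$.

\emph{Step 4: truncation.} Let $\chi$ be smooth with values in $[0,1]$,
equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. On a long
interval $[1,T']$, put
\[
 u=\big(\chi(\ln t/\ln T')\,w\big)^{(n)},\qquad
 v=\big(\chi(\ln t)\,w\big)^{(n)}.
\]
The difference of the two bracketed functions vanishes at the knots and
near both ends, so $u-v$ is orthogonal to the spline space. The norm
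$\|v\|_2$ does not depend on $T'$. Since $|w^{(j)}(t)|\le t^{n-j}$, we
have $\|u\|_\infty\le1+O(1/\ln T')$. Also $u=q$ on $[1,(T')^{1/3}]$. The
conditions on $u$ in Lemma~\ref{lem:hard}(b) thus hold for large $T'$.

Let $A$ be the middle third of $[r^j,r^{j+1}]$. By \eqref{eq:self},
$|A|\inf_A|s|$ is a fixed positive multiple of $r^{-j\nu}$. For small
$\eps$, the condition on $A$ therefore holds with $r^j$ of order
$\eps^{-1/\nu}$. The lemma gives the claim with $\theta_n=1/\nu$, and
$\beta\ge1$ covers the remaining $\eps$.
\end{proof}

\section{Oscillator Study}\label{sec:osc}
The second-order simulations in \cite{SKF} use the operator
$\partial^2+2\zeta\omega_n\partial+\omega_n^2$. Let
$0\le\zeta\le1/\sqrt2$, and measure time in units of the reciprocal
damped frequency. After rescaling the input,
\begin{equation}\label{eq:osc}
 L=(\partial+\sigma)^2+1,\qquad\sigma=\zeta/\sqrt{1-\zeta^2}\in[0,1],
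\end{equation}
and $g(t)=e^{-\sigma t}\sin t$. Assume $T\ge1$ in these units, and put
\[
 N=\min\{T,1/\sigma\}\ge1,
\]
with $1/0=\infty$. We use the identity
\begin{equation}\label{eq:comm}
 L(\chi w)=\chi Lw+2\dot\chi(\dot w+\sigma w)+\ddot\chi w.
\end{equation}
The following estimate is a local form of Ciesielski's diagonal-dominance
argument \cite{Ciesielski}.

\begin{lemma}\label{lem:local}
For \eqref{eq:osc}, let $P(\tau)=\int_0^Te^{-|t-\tau|}|u_*(t)|\,dt$. There
is an absolute constant $C_0$ such that $|u_*|\le C_0(U_*+P)$ almost
everywhere.
\end{lemma}
\begin{proof}
By $L^2$ convergence it suffices to treat $s=u_{F,\infty}$ in place of
$u_*$. Take $w$ from Lemma~\ref{lem:kkt} with $u=u_\infty$, so that
$Lw=s-u_\infty$. Put $h=1/25$ and $q=1.05$.

On an interval $[a,b]$ of length at most $h$, the functions
\[
 B_a=e^{\sigma(t-a)}\frac{\sin(b-t)}{\sin(b-a)},\quad
 B_b=e^{\sigma(t-b)}\frac{\sin(t-a)}{\sin(b-a)}
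\]
lie in $\ker L^*$ and are within a factor $q$ of the two linear hat
functions. The Dirichlet Green function of $-L^*$ is positive there. By
\eqref{eq:sign},
\begin{equation}\label{eq:comp}
 s\ge s(a)B_a+s(b)B_b\quad\text{if }w>0\text{ on }(a,b),
\end{equation}
and the reverse inequality holds if $w<0$ on $(a,b)$.

First let $w(a)\ge0$ and $s(a)>U_*$. Reversing time only changes the sign
of $\sigma$, and $w$ has zero state at both ends. So we may assume
$\dot w(a)\ge0$ and $a<T$. For $a<t\le\min\{a+h,T\}$, variation of
constants gives
\[
 w(t)\ge\int_a^tg(t-\tau)(s-u_\infty)\,d\tau.
\]
Hence $w>0$ just after $a$. Let $b$ be the next zero of $w$ or $a+h$,
whichever comes first. If $w(b)=0$, then
$\int_a^bB_as\le U_*\int_a^bB_a$, because $g(b-\cdot)$ is a positive
multiple of $B_a$. Otherwise $b-a=h$. In both cases, multiplying
\eqref{eq:comp} by $B_a$ and integrating gives
\begin{equation}\label{eq:dd}
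 s(a)\le\frac{q^4}2|s(b)|+C\Big(U_*+\int_a^b|s|\Big).
\end{equation}

Next let $w(t)<0$. Choose $a<t$ as the nearest zero of $w$ within distance
$h/2$, if there is one. Otherwise choose $a\in[t-h/2,t)$ with $|s(a)|$ at
most the mean of $|s|$ over that interval. Choose $b>t$ in the same way.
The reverse of \eqref{eq:comp} gives $s(t)\le q\max\{s(a),s(b),0\}$. At an
endpoint that is a zero of $w$, either $s\le U_*$ or \eqref{eq:dd}
applies.

The same reasoning applies to $(-s,-w,-u_\infty)$. Since $q^5/2<0.64$,
every $t$ satisfies
\[
 |s(t)|\le0.64\max_{I_t}|s|+C\Big(U_*+\int_{I_t}|s|\Big),
\]
where $I_t=[t-2h,t+2h]\cap[0,T]$. Multiply by $e^{-|t-\tau|}$ and maximise
over $t$. The first term is absorbed because $0.64e^{2h}<0.7$.
\end{proof}

\begin{theorem}\label{th:osc}
There is an absolute constant $\alpha_0$ such that, for \eqref{eq:osc}
with $T\ge1$ and every envelope and initial state,
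\[
 c\Big(1+\frac N{\alpha^2}\Big)\le\beta(\alpha)
 \le C\Big(1+\frac N{\alpha^2}\Big),\qquad\alpha\ge\alpha_0.
\]
The lower bound holds for every $\alpha\ge1$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} We may assume that $N/\alpha^2$ exceeds a large
absolute constant. For $0<\eta\le1$, take two times almost half a period
apart,
\[
 t_1=N/3,\qquad t_2=t_1+\pi-\eta\le2N/3,
\]
and put $s=k_{t_2}+e^{-\sigma(\pi-\eta)}(\cos\eta)k_{t_1}$. For $t<t_1$,
\[
 s(t)=e^{-\sigma(t_2-t)}\sin\eta\,\cos(t_1-t).
\]
So $|s|\le\eta$ before $t_1$, $|s|\le1$ on $[t_1,t_2]$, and $s=0$
afterwards. Let $v=s$ on $[t_1,t_2]$ and $v=0$ elsewhere. Then
$c_0\le\ip sv=\|v\|_2^2\le\pi$ for an absolute $c_0>0$.

Let $w_1$ be the response to $v$ from rest, and let
\[
 w_2(t)=w_1(t_2)\,e^{-\sigma(t-t_2)}\frac{\sin(t-t_1)}{\sin\eta}.
\]
Then $w=w_2-w_1$ vanishes at $t_1$ and $t_2$ and satisfies $Lw=-v$. On
$[0,N]$, both $w$ and $\dot w$ are bounded by $C/\eta$. Take a smooth
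$\chi$ supported in $(0,N)$, equal to $1$ on $[N/3,2N/3]$, with
$|\dot\chi|,|\ddot\chi|\le C/N$. Put $u=v+L(\chi w)$. Then
$u-v\perp\cS(\{t_1,t_2\})$, and \eqref{eq:comm} gives
$\|u\|_\infty<b:=C_1/(N\eta)$ for an absolute $C_1$.

Every $y$ in \eqref{eq:y} satisfies
\[
 c_0\le\ip sy\le\pi\alpha b+\eta\sqrt N\,\|y\|_2.
\]
Choose $\eta=2\pi C_1\alpha/(c_0N)$, which is at most $1$. Then
$\pi\alpha b=c_0/2$, so $\|y\|_2^2\ge cN/\alpha^2$.
Lemma~\ref{lem:hard}(a) gives the lower bound.

\emph{Upper bound.} Let $w=x_{u_*}-x_{u_\infty}$. For smooth $\chi$ with
values in $[0,1]$, the curve $x_{u_*}-\chi w$ lies between two feasible
trajectories and has the same end states. By \eqref{eq:comm}, its input is
\begin{equation}\label{eq:mix}
 u_\chi=(1-\chi)u_*+\chi u_\infty-r\in\cU,
\end{equation}
where $|r|\le(2|\dot\chi|+|\ddot\chi|)W$ and
\[
 W(t)=\int_0^te^{1-(t-t')/N}|u_*-u_\infty|(t')\,dt'.
\]
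Here we used $e^{-\sigma t}\le e^{1-t/N}$ on $[0,T]$.

We first bound $W$. Fix $\tau\in[0,T]$ and take
$\chi=1/\cosh(\kappa(t-\tau))$ with $\kappa=1/(27N)$. Then
$|r|\le3\kappa\chi W$. Write $\|y\|_\chi^2=\int\chi y^2$. Since
$\chi(t)\le e^{\kappa|t-t'|}\chi(t')$, Young's convolution inequality
gives $\|W\|_\chi\le3N\|u_*-u_\infty\|_\chi$. Optimality of $u_*$ gives
$\ip{u_*}{u_\chi-u_*}\ge0$, and hence
\[
 \|u_*\|_\chi\le\|u_\infty\|_\chi+\tfrac13\|u_*-u_\infty\|_\chi.
\]
Thus $\|u_*\|_\chi\le2\|u_\infty\|_\chi\le C\sqrt N\,U_*$. As
$\chi\ge e^{-|t-\tau|/N}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:W}
 W(\tau)\le CNU_*\quad\text{for all }\tau.
\end{equation}

Now let $\Omega=\{\tau\in[0,T]:P(\tau)\ge\alpha U_*/(4C_0)\}$. For
$\alpha\ge4C_0$, Lemma~\ref{lem:local} gives $|u_*|\le\alpha U_*/2$ almost
everywhere off $\Omega$. Take a maximal $1$-separated subset of $\Omega$,
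with $K$ points. Summing $P(\tau)^2\le2\int e^{-|t-\tau|}u_*^2\,dt$ over
these points gives
\[
 K\alpha^2U_*^2\le CE_*.
\]
Choose a new $\chi$ equal to $1$ on $\Omega$, supported within distance
$N$ of $\Omega$, with $|\dot\chi|,|\ddot\chi|\le C/N$. Its support has
measure at most $4NK$. By \eqref{eq:W}, the last two terms of
\eqref{eq:mix} are bounded by $CU_*$ and vanish off this support. For a
large enough $\alpha_0$ and $\alpha\ge\alpha_0$, we obtain
\begin{gather*}
 \|u_\chi\|_\infty\le(\alpha/2+C)U_*\le\alpha U_*,\\
 \|u_\chi\|_2^2\le2E_*+CNKU_*^2\le C(1+N/\alpha^2)E_*.
\end{gather*}
\end{proof}

\begin{remark}
In the hard instance, the two contacts can be met by one short push or by
weak resonant forcing over many periods. The first saves energy and the
second saves peak. For the values $\omega_n=2$, $\zeta=0.15$ and the
$10$\,s horizon of \cite{SKF}, $N\approx6.6$. The constants above are not
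optimised and the hard drift is specially built. The theorem therefore
describes the scaling in $\zeta$ and $T$, and does not predict the
energies in that simulation.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
The worst-case energy cost of meeting a funnel and a deadline under an
actuator limit was bounded for scalar linear plants with a known drift.
With a relative margin $\eps$ over the least feasible peak, one integrator
loses no energy, two lose a factor of exact order
$(\ln(1/\eps)/\ln\ln(1/\eps))^2$, and three or more lose at least a power
of $1/\eps$. The second-order bound is attained under matched disturbances
by a hybrid-gain law with feedforward. For an oscillator with
$\zeta\le1/\sqrt2$ and a deadline of at least one radian, the loss is of
exact order $1+N/\alpha^2$ once $\alpha$ exceeds an absolute constant.

No upper bound is proved here for three or more integrators, or for the
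oscillator with $\alpha$ near one. The lower bounds use time-varying
drifts, so the price for zero drift may be smaller. Nonlinear drifts and
uncertain input gains also remain to be treated.

\end{document}
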